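# Uniform size queries for alternating set functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We wish to choose $k$ items that maximize a set function $f$, when $f$ may be evaluated only on sets of exactly $k$ items. Feige and Tennenholtz showed that the best approximation ratio for monotone submodular functions in this model is $\frac12$, and that coverage functions admit a ratio of $0.50004$. We show that a single sign condition beyond submodularity already breaks the barrier of $\frac12$, and we determine by how much. If the third differences of $f$ are nonnegative, then a ratio of $\frac59$ is attainable in polynomial time, whereas every larger constant requires exponentially many queries.

More generally, if the differences of $f$ alternate in sign up to order $m$, our algorithm attains the ratio $\rho_m=1-(1-\frac1m)^{m-1}$. These ratios increase from $\frac12$ for submodular functions to $1-\frac1e$ for coverage functions. For every $m$ we prove that $\rho_m$ is optimal if replies may have a relative error of $k^{-3/2}$. With exact replies, it is optimal among algorithms whose number of queries is subcubic in the number of items.

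## 1 Introduction

Feige and Tennenholtz [7] found that restricting the size of value queries separates coverage functions from general submodular functions. A classical hierarchy connects these two classes, and we ask what approximation ratio each of its levels allows. Section 1.1 defines the problem, and Section 1.2 illustrates the hierarchy.

### 1.1 Alternating functions and $k$-queries

Let $U$ be a set of $n$ items and let $f:2^U\to\mathbb R_{\ge0}$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. Put $\Delta_if(S)=f(S+i)-f(S)$, which is $0$ when $i\in S$. The function $f$ is *$m$-alternating* if

$$(-1)^{\ell-1}\Delta_{i_1}\cdots\Delta_{i_\ell}f(S)\ge0$$

for all $1\le\ell\le m$, all items $i_1,\dots,i_\ell$ and all sets $S$. The operators $\Delta_i$ commute and satisfy $\Delta_i\Delta_i=-\Delta_i$, so it suffices to check this for distinct items outside $S$.

Given $k\le n$, let opt be the largest value of a set of $k$ items. Our only access to $f$ is through *$k$-queries*: we name a set $T$ with $|T|=k$ and are told $f(T)$. An algorithm has approximation ratio $\rho$ if it outputs a set of $k$ items whose expected value is at least $\rho\,\mathrm{opt}$.

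Replies are exact unless stated otherwise. We say that they have *relative error $\delta$* if an adversary may return any number within $\delta f(T)$ of $f(T)$. In statements about running time, replies are rationals of polynomial length, and algorithms may toss coins of rational bias.

### 1.2 Examples

The 2-alternating functions are the monotone submodular functions. A 3-alternating function has the further property that the overlap $-\Delta_i\Delta_jf(S)$ between two items can only shrink as $S$ grows. At the other end are the coverage functions, which are nonnegative combinations of functions of the form $\min\{1,|S\cap Z|\}$. They are $m$-alternating for every $m$.

The intermediate levels arise in the setting that motivated [7], where a firm can experiment only with menus of a fixed length. Suppose that a client gives each item a weight $a_i\ge0$. On each of $m-1$ visits she makes a purchase, independently, with probability $\min\{1,\sum_{i\in S}a_i\}$, where $S$ is the menu. Writing $t_+=\max\{t,0\}$, the probability that she ever makes a purchase is

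$$1-\Big(1-\sum_{i\in S}a_i\Big)_+^{m-1}.$$

This function is $m$-alternating (see Proposition 12), and so is its sum over clients.

It need not be a coverage function. Take $m=3$, $n\ge5$ and all $a_i=\frac12$. Then every pair of items has the full value $1$, and every single item has value $\frac34$. In a coverage function in which every pair covers everything, each element is missed by at most one item, so an average item would have value at least $1-\frac1n>\frac34$.

### 1.3 Results

Let

$$\rho_m=1-\Big(1-\frac1m\Big)^{m-1}.$$

Thus $\rho_2=\frac12$, $\rho_3=\frac59$, $\rho_4=\frac{37}{64}$, and $\rho_m$ increases to $1-\frac1e$. By Theorems 1 and 3 of [7], $\rho_2$ is the optimal ratio for $m=2$. Theorem 4 of [7] gives a ratio of $0.50004$ for coverage functions. We obtain a larger ratio from a much weaker assumption.

**Theorem 1** *There is a randomized polynomial time algorithm that makes only $k$-queries and, for every $m\ge3$, has approximation ratio $\rho_m$ on $m$-alternating functions. Neither the algorithm nor its running time depends on $m$.*

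Letting $m$ tend to infinity gives the ratio $1-\frac1e$ for coverage functions, as asked in Question 15 of [7]. Any larger constant is NP-hard to achieve, even on explicit instances [6].

For $m=3$, Theorem 1 is optimal without any complexity assumption.

**Theorem 2** *Let $\frac1k\le\epsilon\le\frac12$. An algorithm with approximation ratio $\frac59+4\epsilon$ on 3-alternating functions makes at least $\epsilon\left(\frac{\epsilon n}{ek}\right)^{\epsilon k}-1$ $k$-queries in the worst case.*

The next two theorems give matching bounds at every level of the hierarchy.

**Theorem 3** *There is a randomized polynomial time algorithm that makes $O(n^2k^8\log n)$ $k$-queries and has the following guarantee. For every $m\ge3$, if $f$ is $m$-alternating and replies have relative error $\delta\le\frac12$, then its approximation ratio is at least $\rho_m-\frac{12}{\sqrt k}-6k\delta$.*

**Theorem 4** *Let $m\ge3$ and $k\ge4$. The following hold for $m$-alternating functions.*

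1. *If $\frac1k\le\epsilon\le\frac12$ and replies have relative error $\epsilon^2$, then a ratio of $\rho_m+4\epsilon$ requires at least $\epsilon\left(\frac{\epsilon n}{ek}\right)^{\epsilon k}-1$ $k$-queries.*
2. *If replies are exact, then a ratio of $\rho_m+\frac7k$ requires at least $n^3/k^7-1$ $k$-queries.*

Hence, as $k$ grows, $\rho_m$ is the optimal ratio in each of two settings. The first allows polynomially many queries with relative error $k^{-3/2}$ (take $\epsilon=k^{-3/4}$). The second allows $n^{3-\alpha}\mathrm{poly}(k)$ exact queries, for any fixed $0<\alpha<1$. For $m\ge4$, we do not determine the optimal ratio with exact replies and an arbitrary polynomial number of queries (see Section 3.2).

### 1.4 Related work

With unrestricted value queries, the greedy algorithm has ratio $1-\frac1e$ for all the classes considered here [14]. The work closest to ours is [7]. Its algorithm for coverage functions is shown there to have ratio below $0.582$. Our lower bounds follow its plan of hiding $k$ good items among many bad ones, using different functions.

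Pedramfar and Aggarwal [16] refine the bound of $\frac12$ in another direction. They determine the optimal ratio for queries to bases of a matroid in terms of curvature and a weak diminishing returns parameter. For submodular functions of curvature $c$ their ratio is $\frac1{1+c}$. Our functions may have curvature $1$, where this is $\frac12$.

Alternating functions go back to Choquet [2]; see [1] for a recent treatment. The case $m=3$ appears under the name *second-order supermodular* in online welfare maximization [12], and under the name *3-increasing* in dynamic submodular cover [9].

We use several known ideas.

- Including item $i$ with probability $1-e^{-x_i}$ makes expected coverage concave in $x$, as observed by Dughmi, Roughgarden and Yan [5]. Fu, Zhang and Tao [8] use the gradient of this extension to certify a ratio of $1-\frac1e$ for coverage functions, and a related argument appears in [15]. Those algorithms are not restricted to sets of exactly $k$ items. Our Lemma 8 is a certificate of this kind for finite $m$. Its proof does not rely on concavity, and uses Williamson's representation of multiply monotone functions by truncated powers [19].
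- Our sampler is pivotal sampling [3, 18]. Its negative dependence is known [4], and so is the resulting comparison with independent sampling [17]. We include short proofs of the facts that we need.
- Repeatedly taking the point of minimum norm in a shrinking intersection of halfspaces goes back to Haugazeau [10]. We use this rule to control the sign of a term that $k$-queries cannot measure.
- Guessing the first few items of an optimal solution is the partial enumeration technique, used for example in [11].

## 2 Proofs

Throughout this section $m\ge3$, and

$$r=m-1,\qquad \beta=1-\frac1m,\qquad \rho=\rho_m=1-\beta^r.$$

Note that $\frac12\le\rho\le1-\frac1e<\frac23\le\beta$.

### 2.1 Approximating alternating functions using $k$-queries

A *seed* is a pair $(A,j)$ with $A\subset U$, $j\notin A$ and $q:=k-|A|-1\ge1$. Given a seed, let

$$V=U\setminus(A+j),\qquad K_0=\Big\{x\in[0,1]^V:\sum_ix_i=q\Big\}.$$

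We round points $x\in K_0$ to random sets $S\subseteq V$ of size $q$. We would like to know the marginal values $\Delta_if(A\cup S)$, but $A\cup S$ has only $k-1$ items. What we can measure is

$$w_i(S)=\begin{cases}f(A\cup S+i)-f(A\cup S+j)& i\in V\setminus S,\\ 0& i\in S.\end{cases}\tag{1}$$

For $i\notin S$, this falls short of the marginal value by the unknown amount $\Delta_jf(A\cup S)\ge0$. Up to a small correction, the expected shortfall is a nonnegative multiple of the vector $\mathbf 1-x$. We shall see that such a shortfall does no harm if $x$ has minimum norm among the remaining candidate solutions.

We first describe the rounding. Let $X_i$ be the indicator of the event $i\in S$.

**Lemma 5** *Let $x\in[0,1]^V$ be rational with integer sum $q$. One can sample in polynomial time a set $S$ with $|S|=q$ and $E[X_i]=x_i$, such that for every item $i$ and every monotone real valued set function $u$,*

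$$E[X_i\,u(S-i)]\le x_i\,E[u(S-i)].\tag{2}$$

**Proof.** We use induction on $|V|$. If $|V|=1$ then $x$ is integral and $S$ is deterministic. Otherwise take two items, called $1$ and $2$. Let $b=0$ if $x_1+x_2\le1$, and $b=1$ otherwise. Replace the two items by one item $*$ with $x_*=x_1+x_2-b$, and sample recursively.

Since $x_1$ lies between $b$ and $x_*$, there is $p\in[0,1]$ with $x_1=px_*+(1-p)b$. Using an independent coin, set $(X_1,X_2)=(X_*,b)$ with probability $p$, and $(X_1,X_2)=(b,X_*)$ otherwise. The size and the marginals are as required.

For $i\notin\{1,2\}$, inequality (2) follows from the induction hypothesis after conditioning on the coin. Consider $i=1$, the case $i=2$ being symmetric, and let $T=S\setminus\{1,2\}$. If $b=0$, then $X_1=1$ forces $X_2=0$, so

$$E[X_1u(S-1)]=pE[X_*u(T)]\le x_1E[u(T)]\le x_1E[u(S-1)].$$

If $b=1$, then $X_1=0$ forces $X_2=1$, so

$$E[(1-X_1)u(S-1)]=pE[(1-X_*)u(T+2)]\ge(1-x_1)E[u(T+2)]\ge(1-x_1)E[u(S-1)].$$

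This is equivalent to (2). ■

Denote this distribution by $D_x$.

**Lemma 6** *Let $S\sim D_x$ and let $u$ be a real valued monotone submodular function.*

1. *If $R$ contains each item $i$ independently with probability at most $x_i$, then $E[u(S)]\ge E[u(R)]$.*
2. *If $u(\emptyset)=0$, then $\sum_i|\mathrm{Cov}(X_i,u(S))|\le2E[u(S)]$.*

**Proof.** For the first part, replace the indicators one at a time by independent copies. When it is the turn of $X_i$, condition on the copies already introduced. The value of $u$ is then affine in $X_i$, and by submodularity its slope is a nonincreasing function of $S-i$. Applying (2) to the negative of the slope shows that the replacement does not increase the expectation. Once all indicators are independent, lowering their probabilities does not increase the expectation either, because $u$ is monotone.

For the second part, (2) and monotonicity give $E[X_iu(S-i)]\le x_iE[u(S)]$. Hence

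$$\mathrm{Cov}(X_i,u(S))\le E\big[X_i\,(u(S)-u(S-i))\big].$$

The right hand sides are nonnegative, and by submodularity their sum is at most $E[u(S)]$. So the positive covariances sum to at most $E[u(S)]$. All the covariances together sum to $0$, because $|S|$ is constant. ■

The **minimum norm procedure** receives a seed and a rational accuracy parameter $0<\eta\le\frac12$. We analyze it for replies with relative error $0\le\delta\le\frac12$. Let $L=17nk^3/\eta^2$ and $N=\lceil8k^2\eta^{-2}\ln(L/\eta)\rceil$.

1. Fix a set $T_0$ of $k-1$ items, query $T_0+i$ for every $i\notin T_0$, and let $M$ be the largest reply. If $M=0$, stop. Otherwise set $\gamma=\eta M$ and $K=K_0$.
2. While $K$ is nonempty, perform the following round.

   (a) Let $x$ be the point of $K$ of minimum Euclidean norm.

   (b) Draw $N$ independent sets $S\sim D_x$. For each of them, query $A\cup S+i$ for all $i\in(V\setminus S)+j$, and evaluate (1) using the replies. Let $\hat w$ be the average of the $N$ resulting vectors.

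   (c) Let $\theta$ be the least integer multiple of $\gamma$ with $\theta\ge\langle\hat w,x\rangle+\gamma$. Replace $K$ by $\{z\in K:\langle\hat w,z\rangle\ge\theta\}$.

Our algorithms run this procedure on several seeds, and output the set that received the highest reply overall.

Every item belongs to some set queried in step 1, and by submodularity some item has value at least $\mathrm{opt}/k$. Therefore $\frac{\mathrm{opt}}{2k}\le M\le2\,\mathrm{opt}$. In particular, $M=0$ only if $\mathrm{opt}=0$, and we ignore this trivial case.

Since $K$ is convex, the point chosen in step 2(a) satisfies

$$\langle x,z-x\rangle\ge0\qquad\text{for all }z\in K.\tag{3}$$

**Lemma 7** *The procedure stops after at most $L$ rounds. It makes $O(nLN)$ $k$-queries and runs in time polynomial in $n$, $1/\eta$ and the encoding length of $\eta$.*

**Proof.** Let $x$ and $x'$ be the points of two consecutive rounds, and let $\hat w$ be the vector computed at $x$. Then $\langle\hat w,x'-x\rangle\ge\gamma$ and $\|\hat w\|^2\le4n\,\mathrm{opt}^2$. By (3) and the Cauchy–Schwarz inequality,

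$$\|x'\|^2-\|x\|^2\ge\|x'-x\|^2\ge\frac{\gamma^2}{4n\,\mathrm{opt}^2}\ge\frac{\eta^2}{16nk^2}.$$

Squared norms in $K_0$ are at most $k$, so there are at most $1+16nk^3/\eta^2\le L$ rounds.

Because $\theta$ is rounded to a multiple of $\gamma$, each new constraint has polynomial encoding length, regardless of the encoding length of $x$. Testing whether $K$ is empty is a linear program. Step 2(a) minimizes a convex quadratic function over a rational polytope, which can be done exactly in polynomial time [13]. ■

It remains to show that the procedure queries a valuable set. The ratio $\rho_m$ comes from the following inequality.

#### 2.1.1 An inequality concerning items that arrive at random times

Let $h$ be $m$-alternating with $h(\emptyset)=0$. Let $x$ be a nonnegative vector indexed by its ground set, and let $O$ be any set of items. For $t\ge0$, let $R_t$ contain each item $i$ independently with probability $1-e^{-tx_i}$. Define

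$$\phi(t)=E[h(R_t)],\qquad\chi(t)=E[h(R_t\cup O)].$$

Differentiating the product distribution shows that every set function $u$ satisfies

$$\frac{d}{dt}E[u(R_t)]=\sum_ix_i\,E[\Delta_iu(R_t)].\tag{4}$$

**Lemma 8** $\ (1-\beta)\phi(1)+\beta\chi(1)-\beta\phi'(1)\ge\rho\,h(O)$.

**Proof.** By the sign conditions of orders $r$ and $r+1=m$, the set function

$$H=(-1)^{r-1}\sum_{i_1,\dots,i_r}x_{i_1}\cdots x_{i_r}\,\Delta_{i_1}\cdots\Delta_{i_r}h$$

is nonnegative and nonincreasing. Applying (4) $r$ times gives

$$B(t):=(-1)^{r-1}\phi^{(r)}(t)=E[H(R_t)],\qquad C(t):=(-1)^{r-1}\chi^{(r)}(t)=E[H(R_t\cup O)].$$

Hence $B$ and $C$ are nonincreasing, and $0\le C\le B$.

Each of $\phi$ and $\chi$ is a constant plus a finite linear combination of decaying exponentials. Their derivatives therefore decay exponentially, and integration by parts gives

$$\phi(\infty)-\phi(t)=\int_t^\infty\frac{(a-t)^{r-1}}{(r-1)!}B(a)\,da,\qquad\phi'(t)=\int_t^\infty\frac{(a-t)^{r-2}}{(r-2)!}B(a)\,da.$$

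The same identities hold for $\chi$ and $C$.

For $\tau>0$, the sets $\{a\ge0:B(a)>\tau\}$ and $\{a\ge0:C(a)>\tau\}$ are bounded initial intervals, possibly empty. Let $b_\tau$ and $c_\tau$ be their lengths, so that $0\le c_\tau\le b_\tau$. Substitute $B(a)=\int_0^\infty\mathbf 1[B(a)>\tau]\,d\tau$, and likewise for $C$, and exchange the order of integration. Using $\phi(0)=0$ and writing $\kappa=\chi(\infty)-\phi(\infty)\ge0$, we obtain

$$\phi(t)=\frac1{r!}\int_0^\infty\big(b_\tau^r-(b_\tau-t)_+^r\big)d\tau,\qquad\phi'(t)=\frac1{r!}\int_0^\infty r(b_\tau-t)_+^{r-1}d\tau,$$

$$\chi(t)=\kappa+\frac1{r!}\int_0^\infty\big(b_\tau^r-(c_\tau-t)_+^r\big)d\tau.$$

Since $h(O)=\chi(0)$, the left hand side of the lemma minus its right hand side equals

$$(\beta-\rho)\kappa+\frac1{r!}\int_0^\infty P(b_\tau,c_\tau)\,d\tau,$$

where

$$P(b,c)=(1-\rho)b^r-(1-\beta)(b-1)_+^r-\beta r(b-1)_+^{r-1}+\rho c^r-\beta(c-1)_+^r.$$

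As $\beta\ge\rho$, it suffices to prove that $P(b,c)\ge0$ whenever $0\le c\le b$.

For $c>0$ we have $\frac{\partial P}{\partial c}=rc^{r-1}\big(\rho-\beta(1-\frac1c)_+^{r-1}\big)$. This can change sign only from positive to negative. So for fixed $b$, the minimum of $P$ is attained at $c=b$ or at $c=0$. If $b\le1$, both values are clearly nonnegative. Assume then that $b>1$.

At $c=b$, convexity of $t^r$ gives

$$P(b,b)=b^r-(b-1)^r-\beta r(b-1)^{r-1}\ge0.$$

At $c=0$, put $z=1-\frac1b\in(0,1)$ and $z'=(1-\beta)z+\beta r(1-z)>0$. Then

$$P(b,0)=b^r\big(\beta^r-z^{r-1}z'\big).$$

Since $\beta(r+1)=r$, we have $(r-1)z+z'=\beta r$. Thus $r-1$ copies of $z$ and one copy of $z'$ have arithmetic mean $\beta$, and their product is at most $\beta^r$. Hence $P(b,0)\ge0$. ■

The third order condition lets us transfer Lemma 8 to sets of a fixed size.

**Corollary 9** *Let $h$ be $m$-alternating on $V+j$ with $h(\emptyset)=0$. Let $x\in K_0$ be rational, let $S\sim D_x$, and let $g_i=E[\Delta_ih(S)]$. Then every $O\subseteq V+j$ satisfies*

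$$E[h(S)]+\beta\Big(\sum_{i\in O}g_i-\sum_{i\in V}x_ig_i\Big)\ge\rho\,h(O).$$

**Proof.** Set $x_j=0$. The functions $h$, $h(\cdot\cup O)$ and $-\Delta_ih$ are all monotone and submodular; for the last of these we use $m\ge3$. Since $1-e^{-x_i}\le x_i$, part 1 of Lemma 6 applies to each of them with $R=R_1$. Together with (4), this gives

$$E[h(S)]\ge\phi(1),\qquad E[h(S\cup O)]\ge\chi(1),\qquad\sum_ix_ig_i\le\phi'(1).$$

By submodularity, $E[h(S)]+\sum_{i\in O}g_i\ge E[h(S\cup O)]$. The left hand side of the corollary is therefore at least $(1-\beta)\phi(1)+\beta\chi(1)-\beta\phi'(1)$, and Lemma 8 applies. ■

#### 2.1.2 Back to the minimum norm procedure

Fix a seed $(A,j)$ and a set $O\subseteq V$ of size $q$, with indicator vector $\mathbf 1_O$. Define

$$\Lambda=\rho f(A\cup O+j)+(1-\rho)f(A)-2\Delta_jf(A).$$

By monotonicity, $\Lambda\le\mathrm{opt}$.

**Lemma 10** *Let $x\in K_0$ be rational, $S\sim D_x$, $y=\mathbf 1_O-x$ and $\xi\ge0$. If $\langle x,y\rangle\ge0$ and $E[\langle w(S),y\rangle]\le\xi$, then $E[f(A\cup S+j)]\ge\Lambda-\xi$.*

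**Proof.** Let $h(T)=f(A\cup T)-f(A)$, which is $m$-alternating on $V+j$. Let $g_i=E[\Delta_ih(S)]$ and $\sigma_i=\mathrm{Cov}(X_i,\Delta_jh(S))$. Inner products below are taken over $V$. By (1),

$$E[w_i(S)]=E\big[\Delta_ih(S)-(1-X_i)\Delta_jh(S)\big]=g_i-(1-x_i)g_j+\sigma_i.$$

The coordinates of $y$ sum to $0$, so

$$E[\langle w(S),y\rangle]=\langle g,y\rangle+g_j\langle x,y\rangle+\langle\sigma,y\rangle.$$

The middle term is nonnegative, whatever the value of $g_j\ge0$ may be.

For the last term, consider $u(T)=\Delta_jh(\emptyset)-\Delta_jh(T)$. This function is monotone and submodular, vanishes on $\emptyset$, and is at most $\Delta_jf(A)$. Part 2 of Lemma 6 gives $\sum_i|\sigma_i|\le2\Delta_jf(A)$. As $|y_i|\le1$, we conclude that

$$\langle g,y\rangle\le\xi+2\Delta_jf(A).$$

Now apply Corollary 9 to the set $O+j$. Since $0\le\beta\le1$,

$$E[h(S+j)]\ge E[h(S)]+\beta g_j\ge\rho\,h(O+j)-\beta\langle g,y\rangle\ge\rho\,h(O+j)-\xi-2\Delta_jf(A).$$

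Adding $f(A)$ to both sides proves the lemma. ■

**Lemma 11** *Suppose that an algorithm runs the procedure on the seed $(A,j)$, possibly among other seeds, and outputs the set with the highest reply. Then the expected value of its output is at least $\Lambda-(8\eta+6k\delta)\mathrm{opt}$.*

**Proof.** Consider a round with point $x$, and let $y=\mathbf 1_O-x$. Call the round *accurate* if, for each of the true quantities $\langle w(S),y\rangle$ and $f(A\cup S+j)$, the average over the $N$ samples is at least the expectation minus $\eta\,\mathrm{opt}$.

Since $\|y\|_1\le2k$, both quantities lie in $[-2k\,\mathrm{opt},2k\,\mathrm{opt}]$. By Hoeffding's inequality, conditioned on the past, a round is inaccurate with probability at most $2e^{-N\eta^2/(8k^2)}\le2\eta/L$. So with probability at least $1-2\eta$ all rounds are accurate. Assume that this happens.

The point $\mathbf 1_O$ belongs to $K_0$, and $K$ eventually becomes empty. Consider the round that removes $\mathbf 1_O$ from $K$. In this round $\langle x,y\rangle\ge0$, by (3). Moreover $\langle\hat w,\mathbf 1_O\rangle<\theta<\langle\hat w,x\rangle+2\gamma$, and so

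$$\langle\hat w,y\rangle<2\gamma\le4\eta\,\mathrm{opt}.$$

Errors in the replies change each coordinate of $\hat w$ by at most $2\delta\,\mathrm{opt}$, and hence change $\langle\hat w,y\rangle$ by at most $4k\delta\,\mathrm{opt}$. As the round is accurate, Lemma 10 applies with $\xi=(5\eta+4k\delta)\mathrm{opt}$. Using accuracy once more, one of the queried sets $A\cup S+j$ has value at least $\Lambda-(6\eta+4k\delta)\mathrm{opt}$.

Selecting the output by its reply loses at most another $2\delta\,\mathrm{opt}$. The event that some round is inaccurate costs at most $2\eta\,\mathrm{opt}$ in expectation. ■

We now choose the seeds. Order an optimal solution $o_1,\dots,o_k$ greedily, so that each item has the largest marginal value among the remaining ones, given its predecessors. By submodularity these marginal values are nonincreasing. Since $f(\emptyset)\ge0$, it follows that

$$f(\{o_1,\dots,o_\ell\})\ge\frac\ell k\,\mathrm{opt}\qquad\text{for }1\le\ell\le k.\tag{5}$$

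**Proof of Theorem 1.** If $k\le7$, query all sets of size $k$. Otherwise run the procedure with $\eta=\frac1{40k}$ on every seed with $|A|=6$. There are at most $n^7$ such seeds, so the running time is polynomial by Lemma 7.

Consider $A=\{o_1,\dots,o_6\}$, $j=o_7$ and $O=\{o_8,\dots,o_k\}$. The greedy order gives $\Delta_jf(A)\le f(A)/6$. By (5),

$$\Lambda\ge\rho\,\mathrm{opt}+\Big(\frac1e-\frac13\Big)f(A)\ge\rho\,\mathrm{opt}+\Big(\frac6e-2\Big)\frac{\mathrm{opt}}k\ge\Big(\rho+\frac1{5k}\Big)\mathrm{opt}.$$

As $8\eta=\frac1{5k}$, Lemma 11 with $\delta=0$ completes the proof. ■

**Proof of Theorem 3.** For $k\le2$ the claimed ratio is negative, so let $k\ge3$. Fix any set $W$ of $\ell=\lceil\sqrt k\rceil$ items. Run the procedure with $\eta=1/\ell$ on the $\ell$ seeds $(W-j,j)$, $j\in W$. Here $L=O(nk^4)$ and $N=O(k^3\log n)$, so Lemma 7 bounds the total number of queries by $O(n^2k^8\log n)$.

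By submodularity, $\sum_{j\in W}\Delta_jf(W-j)\le f(W)\le\mathrm{opt}$. Hence one of the seeds has $\Delta_jf(A)\le\mathrm{opt}/\ell$. Let $O\subseteq U\setminus W$ be a set of size $q=k-\ell$ that contains $\{o_1,\dots,o_q\}\setminus W$. By (5), $f(W\cup O)\ge(1-\frac\ell k)\mathrm{opt}$. Lemma 11 now gives a ratio of at least

$$\rho-\frac\ell k-\frac{10}\ell-6k\delta\ \ge\ \rho-\frac{12}{\sqrt k}-6k\delta.\qquad\blacksquare$$

### 2.2 Hardness results

The hard instances are modeled on the case of equality $b=m$, $c=0$ in the proof of Lemma 8. For a function $p$ of a real variable and $a\ge0$, write $\nabla_ap(t)=p(t+a)-p(t)$.

**Proposition 12** *Let $p(t)=(1-t)_+^r$. Then $(-1)^\ell\nabla_{a_1}\cdots\nabla_{a_\ell}p\ge0$ for all $0\le\ell\le m$ and all $a_1,\dots,a_\ell\ge0$.*

**Proof.** For $\ell\le r-1$, the expression is an integral of translates of $(-1)^\ell p^{(\ell)}$, which is a positive multiple of $(1-t)_+^{r-\ell}$. It is therefore nonnegative. For $\ell=r-1$ it is also nonincreasing and convex, because $(1-t)_+$ is. This gives the claim for $\ell=r$ and $\ell=r+1$. ■

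Write $\nabla=\nabla_1$. Call a sequence $u$ *$m$-monotone* if $(-1)^\ell\nabla^\ell u\ge0$ for $0\le\ell\le m$, wherever these differences are defined. By Proposition 12, the sequence

$$v(b)=\Big(1-\frac b{mk}\Big)_+^r$$

is $m$-monotone.

Let $G$ be a set of $k$ *good* items, and call the other items *bad*. Given an $m$-monotone sequence $u(0),\dots,u(k)$ with $u(0)=1$, define

$$f_G(T)=1-u(|T\cap G|)\,v(|T\setminus G|).$$

This function is nonnegative. Its difference with respect to $\ell$ good and $\ell'$ bad items, all distinct and outside $T$, is $-\nabla^\ell u\cdot\nabla^{\ell'}v$. Hence $f_G$ is $m$-alternating. A set $T$ of size $k$ with $g$ good items has value

$$f_G(T)=1-(1-\rho)\,u(g)\Big(1+\frac g{rk}\Big)^r.\tag{6}$$

We choose $u$ so that sets with few good items reveal nothing about $G$.

**Lemma 13** *Let $s$ be an integer with $1\le s\le k/2$. Suppose that one of the following holds:*

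*(a) $m=3$ and replies are exact;*

*(b) $s=2$ and replies are exact;*

*(c) replies have relative error $\delta\ge(s/k)^2$.*

*Then $u$ can be chosen so that for every set $T$ of size $k$ with at most $s$ good items, $\rho$ is a valid reply to $T$, and $f_G(T)\le\rho e^{2s/k}\mathrm{opt}$.*

**Proof.** For (a) and (b), let $u^*(g)=(1+\frac g{rk})^{-r}$. Its derivatives of all orders alternate in sign, and hence so do its differences. Let $u(g)=u^*(g)$ for $g\le s$, and continue $u$ linearly, with increment $u^*(s)-u^*(s-1)$.

The derivative of $u^*$ is $-\frac1k(1+\frac g{rk})^{-m}$, and $m\le2r$. So every decrement $u(g)-u(g+1)$ lies between $\frac1ke^{-2s/k}$ and $\frac1k$. It follows that $u$ is decreasing and nonnegative on $\{0,\dots,k\}$, and that

$$\mathrm{opt}\ge f_G(G)=1-u(k)\ge e^{-2s/k}.$$

The second difference $\nabla^2u(g)$ equals $\nabla^2u^*(g)$ for $g\le s-2$, and is $0$ for larger $g$. It is thus nonnegative and nonincreasing, so $u$ is 3-monotone. If $s=2$, then $\nabla^2u$ is nonzero only at $0$. Its differences of every order then alternate in sign, so $u$ is $m$-monotone for every $m$. In both cases (6) gives $f_G(T)=\rho$ whenever $g\le s$.

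For (c), take $u(g)=1-g/k$, so that $\mathrm{opt}=1$. Let $t=g/k$. We have $1+t\le(1+t/r)^r\le e^t$, and hence $1-t^2\le(1-t)(1+t/r)^r\le1$. By (6) and $\rho\ge\frac12$,

$$\rho\le f_G(T)\le\rho+(1-\rho)t^2\le\rho(1+t^2).$$

For $g\le s$ this gives both $|f_G(T)-\rho|\le\delta f_G(T)$ and $f_G(T)\le\rho e^{2s/k}$. ■

**Proof of Theorems 2 and 4.** Choose $G$ uniformly at random, and take $u$ from Lemma 13. The oracle replies $\rho$ to every query with at most $s$ good items, and gives the true value otherwise. A fixed set of size $k$ has more than $s$ good items with probability at most

$$\pi=\binom k{s+1}\Big(\frac kn\Big)^{s+1}\le\Big(\frac{ek^2}{(s+1)n}\Big)^{s+1}.$$

Consider an algorithm that makes at most $Q$ queries. Fix its coins and run it with every reply equal to $\rho$. Its queries and its output form a list of at most $Q+1$ sets that does not depend on $G$. With probability at least $1-(Q+1)\pi$, none of these sets has more than $s$ good items. In that case the run on $f_G$ is identical, and the output has value at most $\rho e^{2s/k}\mathrm{opt}$.

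Averaging over the coins, there is a set $G$ for which the expected ratio is at most

$$\rho e^{2s/k}+(Q+1)\pi\ \le\ \rho+\frac{3s}k+(Q+1)\pi.$$

Here we used $e^z\le1+(e-1)z$ for $0\le z\le1$, and $\rho<\frac23$.

For Theorem 2 and part 1 of Theorem 4, take $s=\lfloor\epsilon k\rfloor$ and use cases (a) and (c) respectively. We may assume that $\epsilon n\ge ek$, as otherwise the claimed bound is negative. Then $\pi\le(\frac{ek}{\epsilon n})^{\epsilon k}$, and a ratio of $\rho+4\epsilon$ forces $(Q+1)\pi\ge\epsilon$.

For part 2 of Theorem 4, use case (b). Then $\pi\le k^6/n^3$, and a ratio of $\rho+\frac7k$ forces $(Q+1)\pi\ge\frac1k$. ■

## 3 Discussion

With unrestricted queries, the polynomial time threshold is $1-\frac1e$ at every level from submodular functions to coverage functions [6, 14]. Uniform size queries tell the levels apart. The threshold is $\frac12$ at the second level, $\frac59$ at the third, and tends to $1-\frac1e$ as the level grows. In particular, the third order condition suffices for beating $\frac12$, but not for matching the greedy algorithm.

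### 3.1 Robustness of our results

By Theorem 3, the ratio $\rho_m-o(1)$ survives a relative error of $o(1/k)$. By Theorem 4, a relative error of $\omega(1/k^2)$ already prevents polynomially many queries from improving on $\rho_m$ by a constant. So $\rho_m$ is the optimal ratio for all errors between these two scales.

The lower bound of $\frac12$ in [7] persists when queries of size close to $k$ are allowed. We make no such claim for our lower bounds. The cancellation in (6) is specific to sets of size $k$, and permitting a second query size might raise the thresholds.

### 3.2 Exact replies at higher levels

In Lemma 13, the second difference of $u$ drops to zero abruptly. For large $s$ this is compatible with the third order condition, but not with the fourth. This is why our lower bound for exact replies is exponential for $m=3$ and only cubic for $m\ge4$.

**Question 14** *For a fixed $m\ge4$, can a polynomial time algorithm with exact $k$-queries achieve a constant ratio larger than $\rho_m$ on $m$-alternating functions?*

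By Theorem 4, such an algorithm would have to make a number of queries that is at least cubic in $n$ (for large fixed $k$), and it could not tolerate a relative error of $\omega(1/k^2)$.
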